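\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\begin{center}
{\LARGE An elementary proof of the fixed point theorem\\[3pt]
for linear Recursive Feature Machines}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Linear Recursive Feature Machines (lin-RFM) are a model of feature learning in
which the preference for low rank can be described exactly. Radhakrishnan,
Belkin, and Drusvyatskiy proved that, for any positive continuous reweighting
function, the fixed points of lin-RFM are critical points of an explicit penalty
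on singular values. The difficulty lies in differentiating the penalty, and for
this they invoke Lewis's theorem on spectral functions. We give a short proof of
their theorem, together with its converse, from diagonalization of symmetric
matrices and the scalar mean value theorem. It uses no eigenvalue perturbation
theorem, no polynomial approximation, and no interchange of limits and
derivatives. These are replaced by one observation: if a product of two
nonnegative numbers is at most $\delta$, then one of them is at most
$\sqrt\delta$. The fixed point theorem for deep lin-RFM follows by a change of
variables.
\end{abstract}

\section{Introduction}

Many learning algorithms succeed on high-dimensional data by finding the few
directions that matter for prediction. Recursive Feature Machines~\cite{RBPB}
look for these directions explicitly. They fit a predictor, reweight the inputs
by a function $\phi$ of its average gradient outer product (AGOP), and repeat.
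What objective, if any, does this loop optimize?

For linear predictors, Radhakrishnan, Belkin, and Drusvyatskiy~\cite{RBD}
answered this question. Let $\cS$ be the affine space of matrices that fit the
training data. Their algorithm, lin-RFM, moves from a matrix $Z$ to the minimizer
over $\cS$ of the quadratic
\begin{equation}\label{eq:Q}
Q_Z(Y):=\tfrac12\,\|Y\phi(Z^\top Z)^{-1}\|_F^2 .
\end{equation}
Their main result~\cite[Theorem 1]{RBD} applies to every positive continuous
$\phi$. It states that each fixed point is a critical point over $\cS$ of the
penalty
\begin{equation}\label{eq:F}
F(Y):=\sum_j\psi(\sigma_j(Y)),\qquad
\psi(r):=\int_0^r\frac{s}{\phi(s^2)^2}\,ds,
\end{equation}
where $\sigma_j(Y)$ are the singular values of $Y$. The result amounts to showing
that $F$ and $Q_Z$ have the same gradient at $Z$. The chain rule does not give
this, because singular values can fail to be differentiable where they coincide
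or vanish. Vanishing singular values are exactly what low-rank recovery is meant
to produce. In~\cite{RBD}, this step is supplied by a theorem of
Lewis~\cite{Lewis}.

In this note we compare $F$ with $Q_Z$ directly, and obtain the following.
\begin{enumerate}
\item {\bf (Elementary proof of the fixed point theorem)} We prove that the fixed
points of lin-RFM are exactly the critical points of $F$ over $\cS$, under the
hypotheses of~\cite{RBD}. The proof consists of one identity and a termwise
estimate. It establishes the differentiability of $F$ along the way, and repeated
or zero singular values need no special treatment.
\item {\bf (Deep lin-RFM as a special case)} We show that deep lin-RFM, with
arbitrary positive continuous reweighting functions, has the same fixed
predictors as lin-RFM with a single explicit $\phi$. This removes the second use
of Lewis's theorem in~\cite{RBD}.
\end{enumerate}
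Our contribution is the argument. The fixed point theorem is due to~\cite{RBD},
whose introduction also asserts the converse, and the formula for $\nabla F$ is
classical.

\paragraph{Paper outline.} Section~\ref{sec:related} compares our argument with
earlier proofs and credits its ingredients. Section~\ref{sec:main} contains the
complete proof, Section~\ref{sec:deep} treats deep lin-RFM, and
Section~\ref{sec:summary} discusses the scope of the method.

\subsection{Related work on reweighting and spectral functions}
\label{sec:related}

\paragraph{Reweighted least squares.} For $\phi(s)=(s+\epsilon)^\alpha$, lin-RFM
is a form of matrix Iteratively Reweighted Least Squares (IRLS)~\cite{FRW,MF}, as
observed in~\cite{RBD}. Recent work gives convergence rates for nuclear norm
IRLS~\cite{KMS} and describes the trajectory of regularized lin-RFM~\cite{CKLR}.
These analyses concern particular weights. The theorem considered here allows
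$\phi$ to be neither differentiable nor monotone.

\paragraph{Derivatives of spectral functions.} We know of three established routes
to $\nabla F$ at this level of generality. The first is the general theory of
functions of eigenvalues and singular values~\cite{Lewis,LS}. Its simplified form,
due to Drusvyatskiy and Paquette~\cite{DP}, uses Moreau envelopes and the von
Neumann--Theobald inequality. The second replaces the scalar function by a simpler
one that agrees with it to first order on the spectrum. One differentiates the
replacement and bounds the error by an eigenvalue perturbation inequality, as
in~\cite[Section 2.3]{Carlsson}. The third, and the simplest known to us, proves
$\nabla\Tr g(X)=g'(X)$ for polynomials $g$. It then reaches $g\in C^1$ through the
Weierstrass approximation theorem and the theorem on uniform limits of
derivatives. This is also a standard way to prove the stronger Daleckii--Krein
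formula; see~\cite[Section V.3]{Bhatia} and, for a recent account,
\cite[Lemma 2.5]{PSR}. The third route is short once those two theorems are
granted. Our proof needs neither theorem and has no preliminary polynomial case.

\paragraph{Overlaps of eigenvectors.} Both of our algebraic ingredients are
classical. The expansion~\eqref{eq:identity} in squared inner products of
eigenvectors is the computation behind Klein's inequality~\cite{Petz}. It is also
a standard formula for Bregman matrix divergences~\cite{DT,KSD}, where the
gradient is taken as known. The relation in~\eqref{eq:product} underlies the
Davis--Kahan bounds~\cite{DK} and the double operator integral formula for a
difference of matrix functions~\cite{Peller}. We combine the two to prove that the
gradient exists. We have not seen this argument in print, although it may be known
to specialists.

\section{Lin-RFM and its fixed points}
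\label{sec:main}

\subsection{Problem setup}

We work in $\R^{d_1\times d_2}$, where $d_1\le d_2$, with the inner product
$\langle X,Y\rangle=\Tr(X^\top Y)$. The data consist of matrices $A_1,\dots,A_n$
and measurements $y_k=\langle A_k,Y_\sharp\rangle$ of an unknown matrix
$Y_\sharp$. They determine the nonempty affine space
\[
\cS:=\{Y:\langle A_k,Y\rangle=y_k\text{ for }k=1,\dots,n\}.
\]
Fix a continuous function $\phi\colon[0,\infty)\to(0,\infty)$. It acts on a
positive semidefinite matrix by transforming the eigenvalues and keeping the
eigenvectors. Define $Q_Z$ and $F$ by~\eqref{eq:Q} and~\eqref{eq:F}. A
\emph{first-order critical point} over $\cS$ of a differentiable function $G$ is a
matrix $Z\in\cS$ with $\nabla G(Z)\in\spn\{A_1,\dots,A_n\}$. Differentiability is
always meant in the Fr\'echet sense.

\subsection{Lin-RFM algorithm}

\begin{tcolorbox}
\begin{alg}[Lin-RFM~\cite{RBD}] Starting from $M_0=I$, compute for $t=0,1,\dots$
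\begin{align*}
&\textit{Step 1 (Regression):}&
W_t&=\argmin_W\big\{\|W\|_F^2:\langle A_kM_t,W\rangle=y_k\text{ for all }k\big\};\\
&\textit{Step 2 (Reweighting):}&
M_{t+1}&=\phi(M_t^\top W_t^\top W_tM_t).
\end{align*}
\end{alg}
\end{tcolorbox}
Each $M_t$ is symmetric and invertible, so the constraint in Step 1 says that
$WM_t\in\cS$. The predictors $Z_t:=W_tM_t$ therefore satisfy
\begin{equation}\label{eq:iteration}
Z_{t+1}=\argmin_{Y\in\cS}\,Q_{Z_t}(Y).
\end{equation}

\subsection{Fixed point equation of lin-RFM}

\begin{theorem}\label{thm:main}
The function $F$ is differentiable everywhere, with
$\nabla F(Z)=Z\phi(Z^\top Z)^{-2}$. A matrix is a fixed point
of~\eqref{eq:iteration} if and only if it is a first-order critical point of $F$
over $\cS$.
\end{theorem}

\begin{proof}
Fix any matrix $Z$. The quadratic $Q_Z$ is strictly convex, so $Z$ is a fixed
point exactly when it is a critical point of $Q_Z$ over $\cS$. Since
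$\nabla Q_Z(Z)=Z\phi(Z^\top Z)^{-2}$, both claims follow if we show that
\[
R(Y):=\big(F(Y)-F(Z)\big)-\big(Q_Z(Y)-Q_Z(Z)\big)=o(\|Y-Z\|_F)
\qquad\text{as }Y\to Z.
\]

Put $w:=1/\phi^2$, so that $\psi(r)=\frac12\int_0^{r^2}w$. Choose any orthonormal
eigenbases of $\R^{d_2}$ with $Z^\top Zu_i=a_iu_i$ and $Y^\top Yv_j=b_jv_j$, and
set $c_{ij}:=u_i^\top v_j$. Then
\begin{align*}
2F(Y)&=\sum_j\int_0^{b_j}w, &
2Q_Z(Y)&=\sum_i w(a_i)\|Yu_i\|^2=\sum_{i,j}c_{ij}^2\,w(a_i)\,b_j,\\
2F(Z)&=\sum_i\int_0^{a_i}w, &
2Q_Z(Z)&=\sum_i w(a_i)\,a_i .
\end{align*}
Every row and every column of $(c_{ij}^2)$ sums to one. Hence
\begin{equation}\label{eq:identity}
2R(Y)=\sum_{i,j}c_{ij}^2\int_{a_i}^{b_j}\big(w(s)-w(a_i)\big)\,ds
=\sum_{i,j}c_{ij}^2\,(b_j-a_i)\big(w(s_{ij})-w(a_i)\big)
\end{equation}
for some $s_{ij}$ between $a_i$ and $b_j$, by the mean value theorem. The two
eigenvector equations also give
\begin{equation}\label{eq:product}
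|c_{ij}|\,|b_j-a_i|=\big|u_i^\top(Y^\top Y-Z^\top Z)v_j\big|
\le\|Y^\top Y-Z^\top Z\|_F=:\delta .
\end{equation}
So each term of~\eqref{eq:identity} has absolute value at most
$\delta\,|c_{ij}|\,|w(s_{ij})-w(a_i)|$. Using~\eqref{eq:product} a second time,
\[
\text{either}\qquad |c_{ij}|\le\sqrt\delta
\qquad\text{or}\qquad |s_{ij}-a_i|\le|b_j-a_i|\le\sqrt\delta .
\]
For $\|Y-Z\|_F\le1$, all $a_i$ and $b_j$ lie in the fixed interval
$[0,(\|Z\|_F+1)^2]$. Let $K$ be the maximum of the positive function $w$ on this
interval, and let $\omega$ be its modulus of continuity there. The term is at most
$\delta\cdot K\sqrt\delta$ in the first case and at most
$\delta\cdot\omega(\sqrt\delta)$ in the second. Both bounds are $o(\delta)$. There
are $d_2^2$ terms and $\delta=O(\|Y-Z\|_F)$, so $R(Y)=o(\|Y-Z\|_F)$.
\end{proof}

In words, if two eigenvalues are far apart then their eigenvectors are nearly
orthogonal, and if they are close then their weights are nearly equal. The
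eigenvectors of $Y^\top Y$ need not converge as $Y\to Z$, and we never order the
eigenvalues or pair them up. Specializing to powers gives the penalties
listed in~\cite{RBD}.

\begin{corollary}
Let $\phi(s)=(s+\epsilon)^\alpha$ with $\epsilon,\alpha>0$. The fixed points
of~\eqref{eq:iteration} are exactly the first-order critical points over $\cS$ of
\[
\frac1{2-4\alpha}\sum_{j=1}^{d_1}\big(\sigma_j(Y)^2+\epsilon\big)^{1-2\alpha}
\quad\text{if }\alpha\ne\tfrac12,
\qquad\qquad
\sum_{j=1}^{d_1}\log\big(\sigma_j(Y)^2+\epsilon\big)
\quad\text{if }\alpha=\tfrac12 .
\]
\end{corollary}

\begin{proof}
Integrate $\psi'(r)=r(r^2+\epsilon)^{-2\alpha}$. Additive constants and positive
factors do not affect critical points.
\end{proof}

\paragraph{Remarks.} Identity~\eqref{eq:identity} holds for every $Y$, so it also
yields the descent property familiar from IRLS~\cite{FRW,MF}. If $\phi$ is
nondecreasing, then $w$ is nonincreasing and every term of~\eqref{eq:identity} is
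nonpositive. This is Klein's inequality. Taking $Z=Z_t$ and $Y=Z_{t+1}$ gives
\[
F(Z_{t+1})-F(Z_t)\le Q_{Z_t}(Z_{t+1})-Q_{Z_t}(Z_t)\le0,
\]
and the last inequality is strict unless $Z_t$ is a fixed point.

\section{Fixed points of deep lin-RFM}
\label{sec:deep}

The deep version of the algorithm keeps one reweighting matrix per layer. Let
$\phi_1,\dots,\phi_L\colon[0,\infty)\to(0,\infty)$ be continuous.

\begin{tcolorbox}
\begin{alg}[Deep lin-RFM~\cite{RBD}]\label{alg:deep}
Starting from $M_0^{(1)}=\dots=M_0^{(L)}=I$, compute for $t=0,1,\dots$
\begin{align*}
&\textit{Step 1:}&
W_t&=\argmin_W\big\{\|W\|_F^2:WM_t^{(L)}\cdots M_t^{(1)}\in\cS\big\};\\
&\textit{Step 2:}&
M_{t+1}^{(\ell)}&=\phi_\ell(B_\ell^\top B_\ell),\quad\text{where }
B_\ell=W_tM_t^{(L)}\cdots M_t^{(\ell)}\text{ and }1\le\ell\le L.
\end{align*}
\end{alg}
\end{tcolorbox}
A fixed point is a tuple $(W,M^{(1)},\dots,M^{(L)})$ that satisfies both steps with
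the time indices removed. The \emph{predictor} of a tuple is
$Z=WM^{(L)}\cdots M^{(1)}$. Define positive continuous functions on $[0,\infty)$ by
\[
\Phi_0(s):=1,\qquad
\Phi_\ell(s):=\phi_\ell\big(s/\Phi_{\ell-1}(s)^2\big)\,\Phi_{\ell-1}(s).
\]
For power functions, an equivalent recursion appears in~\cite[Section 3]{RBD}.

\begin{theorem}\label{thm:deep}
The predictors of the fixed points of Algorithm~\ref{alg:deep} are exactly the
first-order critical points over $\cS$ of the penalty~\eqref{eq:F} with
$\phi=\Phi_L$.
\end{theorem}

\begin{proof}
Step 2 forces every $M^{(\ell)}$ to be invertible, so we consider only such tuples.
Use as variables the predictor $Z$ and the products
$P_\ell:=M^{(\ell)}\cdots M^{(1)}$, with $P_0:=I$. Then $W=ZP_L^{-1}$ and
$B_\ell=ZP_{\ell-1}^{-1}$, and the equations of Step 2 become
\[
P_\ell=\phi_\ell\big(P_{\ell-1}^{-\top}Z^\top ZP_{\ell-1}^{-1}\big)\,P_{\ell-1},
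\qquad 1\le\ell\le L.
\]
For each $Z$, induction in an eigenbasis of $Z^\top Z$ shows that their unique
solution is $P_\ell=\Phi_\ell(Z^\top Z)$. For this solution, Step 1 says that $Z$
minimizes $\|Y\Phi_L(Z^\top Z)^{-1}\|_F^2$ over $Y\in\cS$. Now apply
Theorem~\ref{thm:main} with $\phi=\Phi_L$.
\end{proof}

\begin{corollary}\label{cor:deep}
Let $\phi_\ell(s)=(s+\epsilon)^{\alpha_\ell}$ with $\epsilon>0$ and
$0<\alpha_\ell<\frac12$. Let $\psi_\epsilon$ be the function $\psi$
in~\eqref{eq:F} for $\phi=\Phi_L$. Then, for every $r\ge0$,
\[
\lim_{\epsilon\downarrow0}\psi_\epsilon(r)=\frac{r^p}{p},
\qquad\text{where }p:=2\prod_{\ell=1}^L(1-2\alpha_\ell).
\]
In particular, the choice $\alpha_\ell=\frac1{2(L-\ell+2)}$ gives
$p=\frac2{L+1}$.
\end{corollary}

\begin{proof}
Here $\Phi_\ell(s)=\Phi_{\ell-1}(s)^{1-2\alpha_\ell}
\big(s+\epsilon\,\Phi_{\ell-1}(s)^2\big)^{\alpha_\ell}$, which is increasing in
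both $\epsilon$ and $\Phi_{\ell-1}(s)$. Fix $s>0$. By induction, $\Phi_\ell(s)$
decreases to $s^{\beta_\ell}$ as $\epsilon\downarrow0$, where
$1-2\beta_\ell=\prod_{j\le\ell}(1-2\alpha_j)$. Thus the integrand
$s/\Phi_L(s^2)^2$ increases to $s^{p-1}$. As in~\cite{RBD}, monotone convergence
gives the limit. For the last claim, the factors
$1-2\alpha_\ell=\frac{L-\ell+1}{L-\ell+2}$ telescope.
\end{proof}

\paragraph{Remarks.} Theorem~\ref{thm:deep} and Corollary~\ref{cor:deep} recover
the deep fixed point theorem of~\cite[Section 3]{RBD}, up to three apparent
misprints in the arXiv version. First, its product $h_1(s)\cdots h_L(s)$ is our
$\Phi_L(s^2)$ and should carry the exponent $-2$ in the integrand. Second, its
limit omits the factor $1/p$. Third, its constants should be
$C_\ell=\alpha_\ell\prod_{j<\ell}(1-2\alpha_j)$, which are the values used in the
corollary that follows it. With these constants, the hypotheses $C_\ell>0$ and
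$\sum_\ell C_\ell<\frac12$ are equivalent to ours, and $2-4\sum_\ell C_\ell=p$.

\section{Summary and broader perspectives}
\label{sec:summary}

\paragraph{Summary.} The fixed point theorem holds because the penalty $F$ and the
quadratic $Q_Z$ have the same first-order variation at $Z$.
Identity~\eqref{eq:identity} writes the difference of their increments as a finite
sum of scalar remainders. Inequality~\eqref{eq:product}, used twice, shows that
each term is negligible. The same identity gives descent for nondecreasing $\phi$,
and the deep theorem is a special case of the shallow one.

\paragraph{Broader perspectives.} The argument relies on $F$ being a sum of scalar
functions of the singular values. It does not reprove Lewis's theorem for general
symmetric functions of the spectrum. Every penalty produced by lin-RFM or deep
lin-RFM is such a sum, so their fixed points can be characterized without that
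theorem.

\end{document}
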